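\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newcommand\RR{\mathbb{R}}
\newcommand\NN{\mathbb{N}}
\newcommand\vx{\boldsymbol{x}}
\newcommand\vy{\boldsymbol{y}}
\newcommand\vz{\boldsymbol{z}}
\newcommand\vc{\boldsymbol{c}}
\newcommand\vu{\boldsymbol{u}}
\newcommand\vv{\boldsymbol{v}}
\newcommand\vw{\boldsymbol{w}}
\newcommand\vphi{\boldsymbol{\phi}}
\newcommand\valpha{\boldsymbol{\alpha}}
\newcommand\vbeta{\boldsymbol{\beta}}
\newcommand\vtheta{\boldsymbol{\vartheta}}
\newcommand\vxi{\boldsymbol{\xi}}
\newcommand\veta{\boldsymbol{\eta}}
\newcommand\vA{\mathsf{A}}
\newcommand\vB{\mathsf{B}}
\newcommand\Banach{\mathcal{B}}
\newcommand\Cont{\mathrm{C}}
\newcommand\Leb{\mathrm{L}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
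\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{A Pythagorean Proof of the Multi-Kernel Interpolation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of Ye's theorem that a Mercer multi-kernel of even order determines a unique interpolant of scattered data, and that this interpolant has minimal norm. Existence comes from the minimum of a polynomial on $\RR^n$. One identity then gives both optimality and uniqueness, and the error bounds follow. The proof uses no variational inequality, representer theorem, or duality theorem, and it does not need the original summability hypothesis.
\end{abstract}

\end{frontmatter}

%-----------------------------------------------------------------------
\section{Introduction}\label{sec:intro}
%-----------------------------------------------------------------------

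Suppose that a function $f$ is known only through its values $y_1,\ldots,y_n$ at distinct points $\vx_1,\ldots,\vx_n$. A positive definite kernel $\Phi_2(\vx,\vz)=\sum_k\phi_k(\vx)\phi_k(\vz)$ provides the interpolant $s_2=\sum_ic_i\Phi_2(\cdot,\vx_i)$. Ye \cite{Ye2021} replaces $\Phi_2$ by a multi-kernel $\Phi_m$ with an even number $m$ of arguments. For instance, $\Phi_4(\vz_1,\ldots,\vz_4)=\sum_k\phi_k(\vz_1)\cdots\phi_k(\vz_4)$ gives
\[
s_4=\sum_{i_1,i_2,i_3=1}^nc_{i_1}c_{i_2}c_{i_3}\Phi_4(\cdot,\vx_{i_1},\vx_{i_2},\vx_{i_3}),
\]
and the interpolation conditions are $n$ cubic equations. The main result of \cite{Ye2021} is that, for every even $m$, the interpolation conditions have exactly one solution $\vc$, and that $s_m$ minimizes $\sum_k\abs{\alpha_k}^{m/(m-1)}$ among all interpolants $\sum_k\alpha_k\phi_k$. The first assertion is deduced there from a theorem on tensor variational inequalities \cite{WangHuangQi}, and the second from a representer theorem in reproducing kernel Banach spaces \cite{XuYe}.

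For $m=2$, optimality is the theorem of Pythagoras. If $s_2=\sum_ku_k\phi_k$ and $\sum_kw_k\phi_k$ is another interpolant, then
\[
\sum_kw_k^2-\sum_ku_k^2=\sum_k(u_k-w_k)^2.
\]
This proof carries over to higher orders when the coefficients are written as odd powers. If $s_4=\sum_ku_k^3\phi_k$ and $\sum_kw_k^3\phi_k$ is another interpolant, then
\[
\sum_kw_k^4-\sum_ku_k^4=\frac13\sum_k(u_k-w_k)^2\left((u_k+w_k)^2+2w_k^2\right).
\]
So \emph{every} solution of the cubic equations gives the strict minimizer, and there cannot be two solutions. One solution exists because the equations say that the gradient of a coercive polynomial vanishes.

Proposition \ref{pro:main} is this argument for general $m$, and it is the whole proof of the main result. Its ingredients are classical. We credit them at the end of Section \ref{sec:tensor}, where we also compare the earlier proofs, of which the closest is the dual method of Salzo, Suykens, and Rosasco \cite{SalzoSuykens,SalzoSuykensRosasco}. Section \ref{sec:kernel} defines the kernels and spaces. Theorems \ref{thm:int}, \ref{thm:opt}, and \ref{thm:err} then give \cite[Theorems 4.1 and 4.3--4.5]{Ye2021} with one hypothesis fewer. For completeness, Theorem \ref{thm:rate} proves the convergence rate of \cite[Theorem 4.6]{Ye2021}. It states a cone condition that is implicit in \cite{Ye2021}, and Remark \ref{rem:cone} shows that this condition cannot be omitted.

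%-----------------------------------------------------------------------
\section{Gram Tensors and Multi-Linear Systems}\label{sec:tensor}
%-----------------------------------------------------------------------

Throughout, $m\geq2$ is an even integer and $p:=m/(m-1)$. Sequences are real, and their powers are taken entry by entry. For $\valpha\in\ell_p$ and $\vv\in\ell_m$, the series $\langle\valpha,\vv\rangle:=\sum_k\alpha_kv_k$ converges absolutely by H\"older's inequality. Since $m-1$ is odd, $\vw\mapsto\vw^{m-1}$ is a bijection from $\ell_m$ onto $\ell_p$, and
\begin{equation}\label{eq:root}
\norm{\vw^{m-1}}_p^p=\norm{\vw}_m^m=\sum_kw_k^m.
\end{equation}

Given $\vv_1,\ldots,\vv_n\in\ell_m$, let $\vA_m$ be their \emph{Gram tensor}, the symmetric tensor with entries
\[
a_{i_1\ldots i_m}:=\sum_kv_{i_1,k}\cdots v_{i_m,k}.
\]
These series converge absolutely because $\abs{t_1\cdots t_m}\leq t_1^m+\cdots+t_m^m$. For $\vc\in\RR^n$, we use the customary notation
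\[
\vA_m\vc^{m-1}:=\Big(\sum_{i_2,\ldots,i_m=1}^na_{ii_2\ldots i_m}c_{i_2}\cdots c_{i_m}\Big)_{i=1}^n,
\qquad
\vA_m\vc^m:=\vc^T\big(\vA_m\vc^{m-1}\big),
\]
and we put $V\vc:=\sum_ic_i\vv_i\in\ell_m$. Multiplying out the powers gives
\begin{equation}\label{eq:expand}
\big(\vA_m\vc^{m-1}\big)_i=\big\langle(V\vc)^{m-1},\vv_i\big\rangle,
\qquad
\vA_m\vc^m=\norm{V\vc}_m^m.
\end{equation}

\begin{proposition}\label{pro:main}
If $\vv_1,\ldots,\vv_n$ are linearly independent and $\vy\in\RR^n$, then the system $\vA_m\vc^{m-1}=\vy$ has exactly one solution $\vc\in\RR^n$. Moreover, $(V\vc)^{m-1}$ is the unique element of least $\ell_p$-norm in
\[
M:=\left\{\valpha\in\ell_p:\langle\valpha,\vv_i\rangle=y_i\text{ for }i=1,\ldots,n\right\}.
\]
\end{proposition}

\begin{proof}
\emph{Existence.} By independence, the form $\vA_m\vc^m=\norm{V\vc}_m^m$ has a minimum $\mu>0$ on the unit sphere of $\RR^n$. Hence the polynomial
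\[
E(\vc):=\vA_m\vc^m-m\,\vc^T\vy\ \geq\ \mu\norm{\vc}_2^m-m\norm{\vc}_2\norm{\vy}_2
\]
tends to infinity with $\norm{\vc}_2$ and attains its minimum. There its gradient, which by symmetry is $m(\vA_m\vc^{m-1}-\vy)$, vanishes.

\emph{Optimality.} Let $\vc$ be any solution and $\vu:=V\vc$. Then $\vu^{m-1}\in M$ by \eqref{eq:expand}. Write an arbitrary element of $M$ as $\vw^{m-1}$. We have
$\langle\vw^{m-1},\vu\rangle=\vc^T\vy=\vA_m\vc^m=\norm{\vu}_m^m$, and therefore
\begin{equation}\label{eq:pythagoras}
(m-1)\left(\norm{\vw}_m^m-\norm{\vu}_m^m\right)
=\sum_k\left(u_k^m-w_k^m-mw_k^{m-1}(u_k-w_k)\right).
\end{equation}
The $k$th term is the height, at $t=u_k$, of the strictly convex function $t^m$ above its tangent at $w_k$. It is zero if $w_k=u_k$ and positive otherwise. By \eqref{eq:root}, every other element of $M$ thus has a larger norm than $\vu^{m-1}$.

\emph{Uniqueness.} The set $M$ does not depend on $\vc$. So all solutions give the same $(V\vc)^{m-1}$, hence the same $V\vc$, and $V$ is injective.
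\end{proof}

Solving minimal norm problems through a finite-dimensional dual is an old idea; see \cite[Chapter 5]{Luenberger} and \cite{MSSW}. The connection between $E$ and the multi-linear system is recorded in \cite[Proposition 3.1]{WangHuangQi}, and \cite{ChenFuLiYe} solves the system numerically by optimization. The tangent inequality is Young's inequality, and \eqref{eq:pythagoras} is a Pythagorean identity for a Bregman distance \cite{Bregman}. Our contribution is to arrange these facts so that the following steps of the earlier proofs are no longer needed.

The proof in \cite{Ye2021} verifies that $\vc\mapsto\vA_m\vc^{m-1}$ is strictly monotone, converts the system into a variational inequality, and invokes \cite[Theorem 4.2]{WangHuangQi}, which itself rests on an existence theorem involving exceptional families of elements. For optimality it obtains a minimizer in the infinite-dimensional space from \cite[Lemma 2.22]{XuYe}, inverts the G\^ateaux derivative of the norm, and rescales. The recent article \cite{Ye2026} follows the same route for random variables. Above, the minimizer is written down and checked, so neither its existence nor its form has to be known in advance.

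Salzo and Suykens \cite{SalzoSuykens} introduced the same multi-kernels, under the name tensor kernels, for regularized regression. Their representation theorem and that of \cite[Theorem 3.1]{SalzoSuykensRosasco} use Fenchel--Rockafellar duality. For least squares with finitely many features, \cite[Section 2.2]{SalzoSuykensRosasco} passes directly from the dual solution to the primal one, in the same direction as we do. That argument differentiates both objectives and uses two mutually inverse duality maps, and its dual objective contains a strongly convex term that interpolation lacks. Here only polynomials are differentiated, and \eqref{eq:pythagoras} alone gives optimality, uniqueness of the minimizer, and uniqueness of $\vc$, for infinitely many features.

%-----------------------------------------------------------------------
\section{Mercer Multi-Kernels and Their Banach Spaces}\label{sec:kernel}
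%-----------------------------------------------------------------------

We now describe the setting of \cite{Ye2021}. Let $\Omega\subseteq\RR^d$ be a compact domain. Let $\Phi_2$ be a continuous symmetric kernel on $\Omega$ that is positive definite, in the sense that its matrix at any finite set of distinct points is positive definite. Fix its Mercer expansion
\[
\Phi_2(\vx,\vz)=\sum_{k=1}^\infty\phi_k(\vx)\phi_k(\vz),\quad\text{for }\vx,\vz\in\Omega,
\]
where $\phi_k=\lambda_k^{1/2}e_k$, the eigenvalues $\lambda_k$ are positive, and the eigenfunctions $e_k$ are continuous and orthonormal in $\Leb_2(\Omega)$. The sequence $\vphi(\vx):=(\phi_k(\vx))_k$ satisfies $\norm{\vphi(\vx)}_2^2=\Phi_2(\vx,\vx)$, so it lies in $\ell_2\subseteq\ell_m$. As in Section \ref{sec:tensor}, the series defining the \emph{multi-kernel}
\[
\Phi_m(\vz_1,\ldots,\vz_m):=\sum_{k=1}^\infty\phi_k(\vz_1)\cdots\phi_k(\vz_m)
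\]
therefore converges absolutely. The associated function space is
\[
\Banach^p:=\left\{f=\langle\valpha,\vphi(\cdot)\rangle:\valpha\in\ell_p\right\},
\qquad\norm{f}_{\Banach^p}:=\norm{\valpha}_p.
\]
Since $\ell_p\subseteq\ell_2$ and $\Phi_2$ is bounded, the Cauchy--Schwarz inequality shows that $\sum_k\alpha_k\phi_k$ converges uniformly. Thus $f$ is continuous and $\alpha_k=\lambda_k^{-1/2}\int_\Omega fe_k$, so the norm is well defined.

\begin{remark}
In \cite{Ye2021} it is also assumed that $\sum_k\abs{\phi_k(\vx)}<\infty$ for all $\vx$. We do not assume this, so kernels such as $1+\sum_kk^{-2}\cos(kx)\cos(kz)$ on $[0,\pi]$ are included. That $\vphi(\vx)\in\ell_m$ suffices to define $\Phi_m$ was observed in \cite[Proposition 4.2]{SalzoSuykens}.
\end{remark}

%-----------------------------------------------------------------------
\section{Interpolation, Minimal Norm, and Error Bounds}\label{sec:main}
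%-----------------------------------------------------------------------

Fix distinct points $\vx_1,\ldots,\vx_n\in\Omega$ and values $\vy\in\RR^n$. We apply Section \ref{sec:tensor} to $\vv_i:=\vphi(\vx_i)$. The Gram tensor is $\vA_m=(\Phi_m(\vx_{i_1},\ldots,\vx_{i_m}))$, and the $\vv_i$ are linearly independent because
\[
\norm{V\vc}_2^2=\sum_{i,j=1}^nc_ic_j\Phi_2(\vx_i,\vx_j)>0,\quad\text{for }\vc\neq0.
\]
The candidates for the interpolant are the functions
\begin{equation}\label{eq:B}
\begin{split}
\vB_m(\vx)\vc^{m-1}
&:=\sum_{i_2,\ldots,i_m=1}^n\Phi_m(\vx,\vx_{i_2},\ldots,\vx_{i_m})c_{i_2}\cdots c_{i_m}\\
&\phantom{:}=\big\langle(V\vc)^{m-1},\vphi(\vx)\big\rangle.
\end{split}
\end{equation}

\begin{theorem}\label{thm:int}
The system $\vA_m\vc^{m-1}=\vy$ has exactly one solution $\vc\in\RR^n$, and $s_m(\vx):=\vB_m(\vx)\vc^{m-1}$ satisfies $s_m(\vx_i)=y_i$ for $i=1,\ldots,n$.
\end{theorem}

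\begin{proof}
Apply Proposition \ref{pro:main}, and note that $s_m(\vx_i)=(\vA_m\vc^{m-1})_i$.
\end{proof}

\begin{theorem}\label{thm:opt}
The function $s_m$ is the unique element of least norm among all $f\in\Banach^p$ with $f(\vx_i)=y_i$ for $i=1,\ldots,n$. Its norm is
\[
\norm{s_m}_{\Banach^p}=\left(\vA_m\vc^m\right)^{1-1/m}.
\]
\end{theorem}

\begin{proof}
The coefficient sequences of these $f$ form the set $M$ of Proposition \ref{pro:main}, and by \eqref{eq:B} the sequence of $s_m$ is $(V\vc)^{m-1}$. The value of the norm follows from \eqref{eq:root} and \eqref{eq:expand}.
\end{proof}

The error is measured by the generalized power function
\[
P_m(\vx):=\min_{\vtheta\in\RR^n}\norm{\vphi(\vx)-V\vtheta}_m,\quad\text{for }\vx\in\Omega.
\]
This agrees with the definition in \cite{Ye2021}, because $\vphi(\vx)-V\vtheta$ is the coefficient sequence of $\Phi_2(\vx,\cdot)-\sum_i\vartheta_i\Phi_2(\vx_i,\cdot)$. The next proof is Ye's, written for sequences.

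\begin{theorem}\label{thm:err}
If $f\in\Banach^p$ and $f(\vx_i)=y_i$ for $i=1,\ldots,n$, then
\[
\abs{f(\vx)-s_m(\vx)}\leq2\norm{f}_{\Banach^p}P_m(\vx)\leq2\norm{f}_{\Banach^p}P_2(\vx),\quad\text{for }\vx\in\Omega.
\]
\end{theorem}

\begin{proof}
The coefficient sequence $\vbeta$ of $f-s_m$ has $\langle\vbeta,\vv_i\rangle=0$ for all $i$, so $f(\vx)-s_m(\vx)=\langle\vbeta,\vphi(\vx)-V\vtheta\rangle$ for every $\vtheta$. Theorem \ref{thm:opt} gives $\norm{\vbeta}_p\leq2\norm{f}_{\Banach^p}$. Now use H\"older's inequality and $\norm{\cdot}_m\leq\norm{\cdot}_2$.
\end{proof}

Every bound on the classical power function $P_2$ thus bounds the error of $s_m$. Let $h:=\max_{\vx\in\Omega}\min_i\norm{\vx-\vx_i}_2$ be the fill distance. The rate in \cite[Theorem 4.6]{Ye2021} is obtained by quoting $P_2=O(h^\gamma)$ from \cite[Theorem 11.13]{Wendland}, which assumes an \emph{interior cone condition}. This means that there is a cone
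\[
\Gamma=\left\{\veta\in\RR^d:\norm{\veta}_2\leq r,\ \eta_1\geq\tau\norm{\veta}_2\right\},\quad r>0,\ 0<\tau<1,
\]
such that every $\vx\in\Omega$ admits an orthogonal matrix $R$ with $\vx+R\Gamma\subseteq\Omega$. To keep the article self-contained, we include a short form of the standard proof by local polynomial reproduction \cite[Chapters 3 and 11]{Wendland}. As usual, $\Cont^{2\gamma}$ on a compact domain means that the derivatives up to order $2\gamma$ extend continuously from the interior.

\begin{theorem}\label{thm:rate}
If $\Omega$ satisfies an interior cone condition, $\Phi_2\in\Cont^{2\gamma}(\Omega\times\Omega)$ with $\gamma\in\NN$, and $f$ is as in Theorem \ref{thm:err}, then
\[
\abs{f(\vx)-s_m(\vx)}\leq C\norm{f}_{\Banach^p}h^\gamma,\quad\text{for }\vx\in\Omega,
\]
where $C$ depends only on $\Omega$, $\Phi_2$, and $\gamma$.
\end{theorem}

\begin{proof}
The interior of $\Omega$ is dense and $f-s_m$ is continuous, so it suffices to bound $P_2(\vx)/h^\gamma$ uniformly for interior points $\vx$. Choose interior points $\vxi_1,\ldots,\vxi_Q$ of $\Gamma$ that are unisolvent for the polynomials of degree less than $\gamma$. By continuity of the inverse Vandermonde matrix, there are $\delta,L>0$ with the following property. The closed $\delta$-balls about the $\vxi_j$ lie in the interior of $\Gamma$, and any points $\veta_j$, one from each ball, admit weights with $\sum_j\abs{\vartheta_j}\leq L$ and $q(0)=\sum_j\vartheta_jq(\veta_j)$ for all these polynomials $q$.

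If $h>\delta$, then $P_2(\vx)\leq\Phi_2(\vx,\vx)^{1/2}(h/\delta)^\gamma$. If $h\leq\delta$, the map $\veta\mapsto\vx+(h/\delta)R\veta$ sends the $j$th ball to a closed ball of radius $h$ in $\Omega$, which contains a data point $\vz_j$. With the corresponding weights, the functional $\Lambda g:=g(\vx)-\sum_j\vartheta_jg(\vz_j)$ annihilates the polynomials of degree less than $\gamma$. The segments from $\vx$ to the $\vz_j$ lie in the interior of $\Omega$ and have length at most $rh/\delta$. Hence Taylor's formula gives
\[
\abs{\Lambda g}\leq C_1h^\gamma\max_{\abs{a}=\gamma}\norm{D^ag}_\infty,\quad\text{for }g\in\Cont^\gamma(\Omega),
\]
with $C_1:=L(dr/\delta)^\gamma$. Applying this in each variable of $\Phi_2$, we obtain
\[
\begin{split}
P_2(\vx)^2&\leq\Big\lVert\vphi(\vx)-\sum_j\vartheta_j\vphi(\vz_j)\Big\rVert_2^2=(\Lambda\otimes\Lambda)\Phi_2\\
&\leq C_1^2h^{2\gamma}\max_{\abs{a}=\abs{b}=\gamma}\norm{D_1^aD_2^b\Phi_2}_\infty.
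\end{split}
\]
Theorem \ref{thm:err} completes the proof.
\end{proof}

\begin{remark}\label{rem:cone}
The cone condition is not printed in \cite[Theorem 4.6]{Ye2021}, but without a condition on $\Omega$ the rate fails for $d=\gamma=2$ and every even $m$. For $j\geq1$, take a smooth $\chi_j\neq0$ supported in $I_j:=[2^{-j},3\cdot2^{-j-1}]$, so small that $g_j(t,z):=z\chi_j(t)$ has $\Cont^4$-norm at most $2^{-j}$ on $[-1,1]^2$. Put
\[
\kappa_j:=\frac{2^{1-j}\int\chi_j^2}{3\int\abs{\chi_j}},
\qquad
\Omega:=\left\{(t,z):0\leq t\leq1,\ \abs{z}\leq\omega(t)\right\},
\]
where $\omega:[0,1]\to[0,1]$ is continuous, vanishes exactly at $0$, and equals a constant $\omega_j\leq\kappa_j/j$ on each $I_j$.

The $g_j$ are orthogonal in $\Leb_2(\Omega)$. List the constant $1$ and, for each open rational disc with closure in $\{t>0\}$, a smooth bump that is nonzero exactly on that disc. Each listed function is orthogonal to all but finitely many $g_j$. So the Gram--Schmidt process extends $\{g_j\}$ to an orthogonal system $\{\phi_k\}$ of smooth functions whose span contains the list. Scale the new functions so that their $\Cont^4$-norms are summable. Then $\Phi_2:=\sum_k\phi_k\otimes\phi_k$ is the Mercer expansion of a $\Cont^4$ kernel with $\sum_k\abs{\phi_k}<\infty$. It is positive definite, because the span of the list interpolates arbitrary values at finitely many points of $\Omega$.

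Let $f:=\sum_j2^{-j}g_j\in\Banach^p$. Given $j$, choose data points with $h\leq2\omega_j$ such that those with $t\in I_j$ lie on the axis $z=0$. Then $g_j$ vanishes at all data points, so its coefficient in $s_m$ is zero by \eqref{eq:B}. Integrating $f-s_m$ against $g_j$ gives
\[
\norm{f-s_m}_\infty\geq\frac{2^{-j}\int_\Omega g_j^2}{\int_\Omega\abs{g_j}}=\kappa_j\omega_j\geq j\omega_j^2\geq\frac j4h^2.
\]
Since $j$ is arbitrary, no bound $Ch^2$ holds for this $f$.
\end{remark}

\end{document}
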